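\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Averaging without ergodicity for second-order switching systems and robust optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted optimal stopping of a possibly degenerate, multidimensional switching diffusion when both the drift and the \emph{transition rates} are ambiguous. The chain has finitely many states and its rates do not depend on the diffusion. The coefficients are Lipschitz, and the rewards are continuous with at most logarithmic growth (linear growth if the coefficients are bounded). First, we prove comparison and existence for second-order Isaacs systems with a \emph{multivalued} coupling, required only to be independent of the space variable and to have order-preserving resolvents that commute with constants. Then we show that solutions converge for all differential operators in this class \emph{if and only if} the finite-dimensional resolvents of the couplings converge. Consequently, along every sequence of generators and rate ambiguities the robust value functions have a convergent subsequence, and the whole family converges for power-law or exponential scales. No irreducibility is needed, the number of time scales is arbitrary, and the payoff may depend on the regime. Moreover, for two time scales with irreducible fast blocks, the limit is computed explicitly. Finally, a stock selling problem solved in closed form shows that regimes which communicate infinitely fast can keep different values.
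\end{abstract}

\section{Introduction}

Averaging simplifies a control problem driven by a Markov chain whose transitions occur at very different speeds. States that communicate rapidly are merged, and the coefficients are replaced by their stationary means; see Yin and Zhang \cite{YZ}. For Hamilton-Jacobi-Bellman (HJB) equations, the usual tool is the \emph{perturbed test function method} of Evans \cite{Ev}, put in a general form by Alvarez and Bardi \cite{AB}. It requires an ergodicity property of the fast dynamics, which produces a limit equation, and a comparison principle for that equation. Singular limits of weakly coupled systems have accordingly been treated one coupling at a time. Examples are fast linear switching \cite{Ev,MT}, vanishing switching costs \cite{EF,BJ}, and penalization of switching obstacles \cite{RZ}. Recent two-scale results for mean field switching and stopping are in \cite{CLW,DGT}.

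In robust control, a decision is evaluated under the worst of a set of models, each penalized by its relative entropy. For a process with jumps, these models distort the jump intensities as well as the drift; see Anderson, Hansen, and Sargent \cite{AHS}, and Quenez and Sulem \cite{QS} for robust stopping with jumps. Our starting point is the work of Lv, Wu, Xiong, and Zhang \cite{LWXZ} on robust stopping of a one-dimensional switching diffusion. They prove convergence to an averaged problem under four structural restrictions: there are two time scales, the fast blocks are irreducible, the payoff is the same in all regimes, and the alternative models leave the generator unchanged. Without these restrictions it is not clear which states should be merged. We shall see that the answer can depend on the solution itself.

This paper removes all four restrictions, by a method that does not need to know the form of the limit equation. The problem is formulated in Section \ref{PF}. In Section \ref{VS} we define viscosity solutions for systems with a multivalued coupling and prove a comparison principle. Section \ref{AP} derives a general averaging principle. A verification theorem places robust stopping in this framework; see Section \ref{VT}. Arbitrary time scales are treated in Section \ref{MTS}, and the two-time-scale limit is computed in Section \ref{TTS}. Section \ref{SS} solves a stock selling problem.

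The contribution has three parts, all under the assumptions (A1) and (A2) below.
(i) Degenerate second-order Isaacs systems, with a different operator in each component, are well posed for \emph{every} coupling in the sense of Definition \ref{coupling}. Their singular limits are decided by a system of finitely many scalar equations (Theorems \ref{comparison}, \ref{existence}, and \ref{averaging}). A quadratic gradient term is allowed under a subhomogeneity condition, which robust stopping satisfies. The classical theory of Ishii and Koike \cite{IK} treats single-valued couplings, a class which is not closed under singular limits.
(ii) For arbitrary generators and rate ambiguities, the robust values converge for all diffusions if and only if they converge when the diffusion is absent. This is always so along a subsequence, and for the whole family when the scales are powers or exponentials. The limit value yields asymptotically optimal stopping rules (Theorems \ref{main} and \ref{rule}).
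(iii) With two time scales and irreducible fast blocks, the limit is described by principal eigenvalues of \emph{submatrices} of the fast generator (Theorem \ref{twoscale}). The fast states merge if their ambiguity factor is $o(1/\varepsilon)$ or if they share the same payoff (Theorem \ref{aggregation}). Otherwise they need not merge (Theorem \ref{stock}).

Several ideas are borrowed. Testing against all points of a maximal graph goes back to Minty \cite{Mi}, and testing against constant states to Kruzhkov \cite{Kr}. Resolvent convergence is the notion used in nonlinear semigroup theory \cite{BP}. The quadratic term is handled by the convexity device found in Da Lio and Ley \cite{DL}. The use of definability to obtain limits follows Bewley and Kohlberg \cite{BK} and Bolte, Gaubert, and Vigeral \cite{BGV}. Principal eigenvalues are familiar as effective Hamiltonians in large deviations \cite{DV,FK}. The step that we believe to be new is the extension of the theorem of sums \cite{CIL} to multivalued couplings in Lemmas \ref{ae} and \ref{sums}. We prove no convergence rate, and we do not treat transition rates that depend on the diffusion.

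\section{Problem formulation}\label{PF}

Let $(\Omega,\mathcal F,\mathbb P)$ carry a finite-dimensional Brownian motion $B_t$ and an independent Markov chain $\alpha_t$ on $\M=\{1,\ldots,m\}$ with an arbitrary generator $Q=(\lambda_{ij})$. Let $\{\mathcal F_t\}$ be their augmented filtration. We write $b_i(x)$ for $b(x,i)$, and likewise for other functions. For a vector $z$, $\max z$ is its largest entry and $\argmax z$ is the set of indices attaining it. Vector inequalities are componentwise, and $\one=(1,\ldots,1)$.

The \emph{reference model} is
\[
dX_t=b(X_t,\alpha_t)dt+\sigma(X_t,\alpha_t)dB_t,\qquad X_0=x\in\R^d,\quad \alpha_0=i.
\]
The running reward is $f$, the payoff is $g$, and the discount rate is $r>0$. We assume throughout:

\medskip
(A1) The functions $b_i$ and $\sigma_i$ are Lipschitz continuous.

(A2) The functions $f_i$ and $g_i$ are continuous and $|f_i|+|g_i|\le C\psi$. Here either $\psi(x)=1+\log(1+|x|^2)$, or $b,\sigma$ are bounded and $\psi(x)=(1+|x|^2)^{1/2}$.

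\medskip
A function $v$ is called \emph{$\psi$-bounded} if $|v|\le C\psi$ for some $C$. Put $\mathcal L_i\varphi=b_i\cdot D\varphi+\frac12\tr(\sigma_i\sigma_i^\top D^2\varphi)$. In both cases of (A2), $\psi$ is Lipschitz and
\begin{equation}\label{psi}
|\mathcal L_i\psi|+|\sigma_i^\top D\psi|\le C.
\end{equation}

Fix \emph{ambiguity factors} $\theta\ge0$ for the drift and $\vartheta_{ij}\ge0$ for the transitions. Let $\widetilde N^{ij}$ be the compensated counting process of the jumps from $i$ to $j$. An \emph{alternative model} $\Q$ is given by predictable processes $q_t$ and $\rho^{ij}_t>0$ for which the stochastic exponential
\[
\frac{d\Q}{d\mathbb P}\Big|_{\mathcal F_t}=\mathcal E\Big(\int q\cdot dB+\sum_{i\ne j}\int(\rho^{ij}-1)d\widetilde N^{ij}\Big)_t
\]
is well defined and is a martingale. We require $q\equiv0$ if $\theta=0$, and $\rho^{ij}\equiv1$ if $\vartheta_{ij}=0$. Under $\Q$, the process $B_t-\int_0^tq_sds$ is a Brownian motion and the jump intensities are $\lambda_{ij}\rho^{ij}_t$. With $\ell(\rho)=\rho\log\rho-\rho+1$ and $0/0=0$, the penalty rate is
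\[
\Theta_t=\frac{|q_t|^2}{2\theta}+\sum_{j\ne\alpha_t}\frac{\lambda_{\alpha_tj}}{\vartheta_{\alpha_tj}}\,\ell(\rho_t^{\alpha_tj}).
\]
Since $\Q$ is specified on finite horizons, we use the set $\mathcal T$ of bounded stopping times. For $\tau\in\mathcal T$, let $\Pi(\tau,\Q)=\E^\Q\int_0^\tau e^{-rt}\Theta_tdt$ and
\[
J(x,i;\tau,\Q)=\E^\Q\bigg[\int_0^\tau e^{-rt}\big(f(X_t,\alpha_t)+\Theta_t\big)dt+e^{-r\tau}g(X_\tau,\alpha_\tau)\bigg],
\]
with $J=+\infty$ if $\Pi=\infty$. The value function is
\[
V(x,i)=\sup_{\tau\in\mathcal T}\inf_{\Q}J(x,i;\tau,\Q).
\]

\begin{remark}
If all factors are positive, martingale representation shows that the infimum runs over all models equivalent to $\mathbb P$ on every $\mathcal F_t$. If they all equal $\theta$, then $\theta\Theta_t$ is the rate of relative entropy. The entropic model of \cite{LWXZ} corresponds to $d=1$ and $\vartheta_{ij}=0$. We assume no regularity of $V$. On the other hand, (A2) does not allow linearly growing rewards together with unbounded coefficients.
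\end{remark}

\begin{lemma}\label{moment}
Let $\Psi_\tau=\sup_{t\le\tau}e^{-rt/2}\psi(X_t)$. If $\Pi=\Pi(\tau,\Q)<\infty$, then
\[
\E^\Q[\Psi_\tau^2]\le C(1+\Pi),\qquad J(x,i;\tau,\Q)\ge \Pi/2-C,
\]
where $C$ may depend on $x$ but not on $\tau$, $\Q$, $Q$, or $(\vartheta_{ij})$.
\end{lemma}

\begin{proof}
By It\^o's formula and (\ref{psi}), $\psi(X_t)\le\psi(x)+Ct+C\int_0^t|q_s|ds+M_t$, where $M$ is a continuous $\Q$-martingale with $d\langle M\rangle_t\le Cdt$. The Cauchy-Schwarz inequality gives $e^{-rt}(\int_0^t|q_s|ds)^2\le r^{-1}\int_0^te^{-rs}|q_s|^2ds$. Doob's inequality gives $\E^\Q\sup_{t\le\tau}e^{-rt}M_t^2\le C\sum_{k\ge0}(k+1)e^{-rk}$. This proves the first bound. The second follows from $J\ge\Pi-C\E^\Q\Psi_\tau$.
\end{proof}

Let $E_\vartheta(t)=(e^{\vartheta t}-1)/\vartheta$ and $E_0(t)=t$. For $u\in\R^m$, define
\[
H_i(u)=\sum_{j\ne i}\lambda_{ij}E_{\vartheta_{ij}}(u_i-u_j).
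\]
The HJB equation is
\begin{equation}\label{HJB}
\min\Big\{rv_i-\mathcal L_iv_i+\frac\theta2|\sigma_i^\top Dv_i|^2-f_i+H_i(v),\ v_i-g_i\Big\}=0,\qquad i\in\M.
\end{equation}

\section{Viscosity solution}\label{VS}

In this section and the next, we consider a general system for $v:\R^d\to\R^N$:
\begin{equation}\label{system}
rv+F[v]+A(v)\ni0,\qquad F[v]_i=F_i(x,Dv_i,D^2v_i).
\end{equation}
We call $F$ \emph{admissible} if
\[
F_i(x,p,\Gamma)=\inf_\beta\sup_{\beta'}\Big\{-\frac12\tr(\sigma\sigma^\top\Gamma)-b\cdot p+\frac\theta2|\sigma^\top p|^2-f\Big\},
\]
where $(b,\sigma,f)=(b,\sigma,f)_i^{\beta\beta'}(x)$ satisfy (A1) and (A2) uniformly in the indices. Uniformity includes that $b(0),\sigma(0)$ are bounded and that the functions $f$ are equicontinuous on compact sets. The term $A$ is a relation of the following kind.

\begin{definition}\label{coupling}
A set $A\subset\R^N\times\R^N$ is called a coupling if:

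{\rm(C1)} $(u,a)\in A$ implies $(u+c\one,a)\in A$ for all $c\in\R$;

{\rm(C2)} for $(u,a),(u',a')\in A$, there is an $i\in\argmax(u-u')$ with $a_i\ge a'_i$;

{\rm(C3)} for all $z\in\R^N$ and $h>0$, there is $(u,a)\in A$ with $u+ha=z$.
\end{definition}

By (C2), the vector $u$ in (C3) is unique. We denote it by $R_hz$ and call $R_h$ the \emph{resolvent}. It commutes with the addition of constants, and (C2) gives
\begin{equation}\label{contraction}
\max(R_hz-R_hz')\le\max(z-z').
\end{equation}
Thus $R_h$ preserves order and is nonexpansive in the maximum norm. The same uniqueness shows that a coupling is \emph{maximal}: no strictly larger set satisfies (C2). When $\theta>0$ we shall also need subhomogeneity:

\medskip
(C4) $\mu R_hz\le R_h(\mu z)$ for all $z$, $h>0$, and $0<\mu<1$.

\begin{remark}
Examples of couplings are the graph of $u\mapsto-Qu$, the set $\{(c\one,a):\nu\cdot a=0\}$ describing an infinitely fast chain with stationary distribution $\nu$, and the two-membrane relation $\{(u,(-k,k)):\min\{k,u_1-u_2\}=0\}$. In the last two, the inequality in (C2) need not hold at every maximizing index. The usual comparison proof, which works at an arbitrary maximizing index, therefore does not apply.
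\end{remark}

The next definition makes sense for any continuous $F$ and any set $A$.

\begin{definition}\label{solution}
An upper semicontinuous $v:\R^d\to\R^N$ is a subsolution for $(F,A)$ if the following holds. Whenever $(u,a)\in A$, $\varphi\in C^2(\R^d)$, and $\max(v(\cdot)-u)-\varphi$ has a local maximum at $x$, there is an $i\in\argmax(v(x)-u)$ with
\[
rv_i(x)+F_i(x,D\varphi(x),D^2\varphi(x))+a_i\le0.
\]
A lower semicontinuous supersolution is defined with $\min$, local minimum, $\argmin$, and $\ge0$. A solution of (\ref{system}) is a function that is both.
\end{definition}

As usual, it suffices to test strict extrema. For a single-valued system $G_i(x,v,Dv_i,D^2v_i)=0$, a \emph{standard} subsolution is an upper semicontinuous $v$ with $G_i(x,v(x),D\varphi,D^2\varphi)\le0$ at every local maximum of $v_i-\varphi$. Standard supersolutions are defined symmetrically.

Call a map $H:\R^N\to\R^N$ \emph{cooperative} if it is continuous, $H(u+c\one)=H(u)$, and $H_i$ is nonincreasing in $u_j$ for $j\ne i$. The map in (\ref{HJB}) is an example. A cooperative map satisfies
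\begin{equation}\label{coop}
H_i(u)\ge H_i(u')\quad\text{for every }i\in\argmax(u-u').
\end{equation}

\begin{lemma}\label{consistency}
Let $F$ be admissible.

{\rm(i)} If $H$ is cooperative, a standard subsolution of $rv+F[v]+H(v)=0$ is a subsolution for $F$ and the graph of $H$.

{\rm(ii)} Let $A$ be a coupling and $v\in C^{1,1}_{\rm loc}$. Suppose that for almost every $x$ there is $a(x)$ with $(v(x),a(x))\in A$ and $rv(x)+F[v](x)+a(x)\le0$. Then $v$ is a subsolution for $(F,A)$.

The corresponding statements hold for supersolutions.
\end{lemma}

\begin{proof}
Let $\max(v-u)-\varphi$ have a strict local maximum at $x$. For (i), take any $i\in\argmax(v(x)-u)$. Then $v_i-\varphi$ has a local maximum at $x$, and (\ref{coop}) gives the claim.

For (ii), we use Jensen's lemma \cite[Lemma A.3]{CIL}. It says that if a semiconvex function has a strict local maximum at $x$, then there are points $x_n\to x$, outside any prescribed null set, at which perturbations of the function by linear terms tending to zero have local maxima. Apply it to $\max(v-u)-\varphi$. By (C2), there is an $i\in\argmax(v(x_n)-u)$ with $a_i(x_n)\ge a_i$. For this index, $Dv_i(x_n)=D\varphi(x_n)+o(1)$ and $D^2v_i(x_n)\le D^2\varphi(x_n)$. Use that $F_i$ is nonincreasing in $\Gamma$, and pass to the limit along a subsequence on which $i$ is constant.
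\end{proof}

Definition \ref{solution} uses one scalar test function for all components. The following lemma recovers from it an inequality in which each component carries its own derivatives. For $\delta>0$, put
\[
v_i^\delta(x)=\max_\xi\Big\{v_i(\xi)-\frac{|\xi-x|^2}{2\delta}\Big\},\qquad
w_{\delta,i}(y)=\min_\zeta\Big\{w_i(\zeta)+\frac{|\zeta-y|^2}{2\delta}\Big\}.
\]

\begin{lemma}\label{ae}
Let $A$ be a coupling, let $F$ be continuous, and let $v$ be a subsolution for $(F,A)$ with $v_i\le C(1+|x|)$. Then, for almost every $x$ and all $h>0$,
\[
v^\delta(x)\le R_h\big(v^\delta(x)-hs(x)\big),\qquad
s_i\doteq rv_i^\delta+F_i(x+\delta Dv_i^\delta,Dv_i^\delta,D^2v_i^\delta).
\]
If $w$ is a supersolution with $w_i\ge-C(1+|y|)$, then, for almost every $y$ and all $h>0$,
\[
w_\delta(y)\ge R_h\big(w_\delta(y)-ht(y)\big),\qquad
t_i\doteq rw_{\delta,i}+F_i(y-\delta Dw_{\delta,i},Dw_{\delta,i},D^2w_{\delta,i}).
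\]
\end{lemma}

\begin{proof}
We prove the first statement; the second is symmetric.

\textbf{Step 1.} Fix $(u,a)\in A$. Each $v_i^\delta$ is semiconvex, so by Alexandrov's theorem it has a second-order Taylor expansion almost everywhere. If a function has such an expansion at a density point of one of its level sets, then its first- and second-order terms vanish there, because the level set approaches that point from every direction. Apply this to the sets $\{v_i^\delta-v_j^\delta=u_i-u_j\}$. For almost every $x$, all the $v_i^\delta$ with $i\in I\doteq\argmax(v^\delta(x)-u)$ then have the \emph{same} gradient $p$ and the \emph{same} Hessian $\Gamma$ at $x$.

\textbf{Step 2.} Fix such an $x$ and let $W=\max(v-u)$. Its sup-convolution is $W^\delta=\max(v^\delta-u)$, which by Step 1 has a Taylor expansion at $x$ with coefficients $(p,\Gamma)$. Choose $\xi$ with $W^\delta(x)=W(\xi)-|\xi-x|^2/2\delta$. Since $W^\delta\ge W(\xi)-|\xi-\cdot|^2/2\delta$, we have $\xi=x+\delta p$. Moreover,
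\[
W(\xi+z)-W(\xi)\le W^\delta(x+z)-W^\delta(x)=p\cdot z+\tfrac12z\cdot\Gamma z+o(|z|^2).
\]
Test at $\xi$ with quadratic functions whose Hessians decrease to $\Gamma$. We obtain an $i\in\argmax(v(\xi)-u)$ with $rv_i(\xi)+F_i(\xi,p,\Gamma)+a_i\le0$. For this index,
\[
W^\delta(x)\ge v_i^\delta(x)-u_i\ge v_i(\xi)-u_i-\frac{|\xi-x|^2}{2\delta}=W^\delta(x).
\]
Hence $i\in I$ and $v_i^\delta(x)\le v_i(\xi)$. We have shown that
\begin{equation}\label{minty}
s_i(x)+a_i\le0\quad\text{for some }i\in\argmax(v^\delta(x)-u).
\end{equation}

\textbf{Step 3.} Outside one null set, (\ref{minty}) holds for all $(u,a)$ in a countable dense subset of $A$. For fixed $x$, property (\ref{minty}) is closed in $(u,a)$ because there are finitely many indices. It therefore holds on all of $A$. By (C3), choose $(u,a)\in A$ with $u+ha=v^\delta(x)-hs(x)$. At the index in (\ref{minty}),
\[
\max(v^\delta(x)-u)=h(s_i(x)+a_i)\le0.\qedhere
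\]
\end{proof}

\begin{lemma}\label{sums}
Let $A'$ and $A$ be couplings whose resolvents satisfy $R'_h\le R_h$ for all $h$, and let $G$ and $F$ be continuous. Let $v$ be a subsolution for $(G,A')$ and $w$ a supersolution for $(F,A)$, with the growth bounds of Lemma \ref{ae}. Suppose that
\[
\max(v(x)-w(y))-\frac{|x-y|^2}{2\gamma}
\]
attains its global maximum $M$ at $(\hat x,\hat y)$, and put $p=(\hat x-\hat y)/\gamma$. Then there are an index $i$ and symmetric matrices $\Gamma_1,\Gamma_2$ such that
\begin{equation}\label{sumsineq}
rM\le F_i(\hat y,p,\Gamma_2)-G_i(\hat x,p,\Gamma_1),\qquad
\begin{bmatrix}\Gamma_1&0\\0&-\Gamma_2\end{bmatrix}\le\frac3\gamma\begin{bmatrix}{\rm Id}&-{\rm Id}\\-{\rm Id}&{\rm Id}\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\gamma/3$ and consider the semiconvex function
\[
\Phi(x,y)=\max(v^\delta(x)-w_\delta(y))-\frac{|x-y|^2}{2\delta}.
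\]
The minimum over $x,y$ of $|\xi-x|^2+|x-y|^2+|y-\zeta|^2$ is $|\xi-\zeta|^2/3$, attained at equally spaced points. So $\Phi$ has maximum $M$, attained at $(\bar x,\bar y)=(\hat x-\delta p,\hat y+\delta p)$.

Apply Jensen's lemma to $\Phi-|x-\bar x|^4-|y-\bar y|^4$. It gives points $(x_n,y_n)\to(\bar x,\bar y)$ at which small linear perturbations of this function have local maxima, and at which both inequalities of Lemma \ref{ae} hold, with $s$ formed from $G$. Put $z=v^\delta(x_n)-w_\delta(y_n)$. From $R_h'\le R_h$ and (\ref{contraction}),
\[
\max z\le\max\big(z-h[s(x_n)-t(y_n)]\big)\qquad\text{for all }h>0.
\]
Taking $h$ small shows that $s_i(x_n)\le t_i(y_n)$ for some $i\in\argmax z$. We may assume that $i$ does not depend on $n$.

Since $i\in\argmax z$, the local maximum at $(x_n,y_n)$ persists when $\max(v^\delta-w_\delta)$ is replaced by its $i$-th entry. Hence $Dv_i^\delta(x_n)$ and $Dw_{\delta,i}(y_n)$ tend to $(\bar x-\bar y)/\delta=p$, and the two Hessians satisfy the matrix inequality in (\ref{sumsineq}) up to $o(1)$. They are bounded, because also $D^2v_i^\delta\ge-{\rm Id}/\delta$ and $D^2w_{\delta,i}\le{\rm Id}/\delta$. Pass to the limit along a subsequence in $s_i(x_n)\le t_i(y_n)$, using $z_i\ge\Phi(x_n,y_n)\to M$.
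\end{proof}

\begin{theorem}\label{comparison}
Let $F$ be admissible and let $A$ be a coupling, satisfying {\rm(C4)} if $\theta>0$. If $v$ is a $\psi$-bounded subsolution and $w$ a $\psi$-bounded supersolution for $(F,A)$, then $v\le w$.
\end{theorem}

\begin{proof}
For small $\eta>0$, let $\chi=\eta\psi^2$. By (\ref{psi}), there is a $C_0>0$ such that $|\mathcal L\chi|+|\sigma^\top D\chi|\le C_0\eta\psi$ for all the coefficients occurring in $F$. Put $\mu=1-\theta C_0^2\eta/r$. By Definition \ref{solution}, $\tilde v=\mu v-\chi\one$ is a subsolution for
\[
G_i(x,p,\Gamma)=r\chi+\mu F_i\Big(x,\frac{p+D\chi}{\mu},\frac{\Gamma+D^2\chi}{\mu}\Big),\qquad A'=\{(\mu u,\mu a):(u,a)\in A\}.
\]
We have $R'_hz=\mu R_h(z/\mu)\le R_hz$. This is (C4) if $\theta>0$, and is trivial if $\theta=0$.

Since $\psi$ is Lipschitz, $\max(\tilde v(x)-w(y))-|x-y|^2/2\gamma$ attains its maximum $M_\gamma$ at some $(\hat x,\hat y)$. As $\gamma\to0$, these points remain bounded and $|\hat x-\hat y|^2/\gamma\to0$; see \cite[Lemma 3.1]{CIL}. By Lemma \ref{sums}, $rM_\gamma$ is at most the supremum over all coefficients of
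\begin{align*}
&\tfrac12\tr\big(\sigma\sigma^\top(\hat x)\Gamma_1-\sigma\sigma^\top(\hat y)\Gamma_2\big)+(b(\hat x)-b(\hat y))\cdot p\\
&\quad+\mathcal L\chi(\hat x)+\mu f(\hat x)-f(\hat y)-r\chi(\hat x)\\
&\quad+\frac\theta2\Big(|\sigma^\top(\hat y)p|^2-\frac1\mu|\sigma^\top(\hat x)(p+D\chi(\hat x))|^2\Big).
\end{align*}
The first line is at most $C|\hat x-\hat y|^2/\gamma=o(1)$. The second is at most $C\eta\psi(\hat x)-r\eta\psi(\hat x)^2+o(1)$, with $C$ independent of $\eta$. If $\theta>0$, the convexity inequality $|z|^2-|z'|^2/\mu\le|z-z'|^2/(1-\mu)$ bounds the third line by
\[
\frac{\theta}{2(1-\mu)}\Big(C\frac{|\hat x-\hat y|^2}{\gamma}+C_0\eta\psi(\hat x)\Big)^2=\frac r2\eta\psi(\hat x)^2+o(1).
\]
Letting $\gamma\to0$, we find for every $x$ that
\[
r\max\big(\mu v(x)-\eta\psi(x)^2\one-w(x)\big)\le\eta\sup_{t\ge0}\Big(Ct-\frac r2t^2\Big).
\]
Now let $\eta\to0$.
\end{proof}

\section{Averaging principle}\label{AP}

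We say that couplings $A^n$ \emph{converge} to a coupling $A$ if $R_h^nz\to R_hz$ for all $h$ and $z$. Property (C4) is preserved under this convergence.

\begin{lemma}\label{compact}
Let $A^n$ be couplings and $h_0>0$. If $R^n_{h_0}z$ converges for every $z$, then $A^n$ converges to a coupling $A$, and every point of $A$ is a limit of points of $A^n$. If $R^n_{h_0}0$ is merely bounded, then a subsequence of $A^n$ converges.
\end{lemma}

\begin{proof}
Let $T=\lim R^n_{h_0}$ and $A=\{(Tz,(z-Tz)/h_0):z\in\R^N\}$. Points of $A$ are limits of points of $A^n$, so $A$ inherits (C1) and (C2). Conversely, every limit point of a sequence $(u^n,a^n)\in A^n$ lies in $A$, because $u^n=R^n_{h_0}(u^n+h_0a^n)$ and the resolvents are nonexpansive.

Fix a convergent sequence $(u^n,a^n)\in A^n$. For any $h$ and $z$, we have $|R_h^nz-u^n|_\infty\le|z-u^n-ha^n|_\infty$, so $R^n_hz$ is bounded. Each limit point $u$ satisfies $(u,(z-u)/h)\in A$. This proves (C3) and $R_h^nz\to R_hz$. The last assertion follows from the Arzel\`a-Ascoli theorem.
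\end{proof}

For a locally uniformly bounded sequence $v^n$, let $\overline v(x)$ and $\underline v(x)$ be the componentwise upper and lower limits of $v^n(x')$ as $n\to\infty$ and $x'\to x$.

\begin{lemma}\label{stability}
Let $F$ be continuous, and suppose that every point of $A$ is a limit of points of the sets $A^n$. If $v^n$ are locally uniformly bounded subsolutions for $(F,A^n)$, then $\overline v$ is a subsolution for $(F,A)$. The same holds for supersolutions and $\underline v$.
\end{lemma}

\begin{proof}
Let $(u^n,a^n)\in A^n$ tend to $(u,a)\in A$. The upper limit of $W^n=\max(v^n-u^n)$ is $W=\max(\overline v-u)$. Suppose that $W-\varphi$ has a strict local maximum at $x$. Along a subsequence, $W^n-\varphi$ has local maxima at points $x_n\to x$ with $W^n(x_n)\to W(x)$, and Definition \ref{solution} holds at $x_n$ with a fixed index $i$. Then
\[
\overline v_i(x)\ge\lim v_i^n(x_n)=W(x)+u_i\ge\overline v_i(x).
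\]
So $i\in\argmax(\overline v(x)-u)$, and the inequality passes to the limit.
\end{proof}

We also need barriers. Given $u,a\in\R^N$, let
\begin{equation}\label{barrier}
w^\pm=u\pm(C_1\psi+C_2)\one.
\end{equation}
By (A2) and (\ref{psi}), $\pm(rw^\pm+F[w^\pm]+a)\ge0$ if first $C_1$ and then $C_2$ is chosen large. The constants depend only on $r$, $F$, and a bound for $|u|+|a|$.

Finally, we use Perron's method for systems \cite{IK,Is} in the following form. Let $G_i(x,v,p,\Gamma)$ be continuous, and nonincreasing in $\Gamma$ and in $v_j$ for $j\ne i$. Between a continuous standard subsolution and a larger continuous standard supersolution there is a function $v$ whose semicontinuous envelopes $v^*$ and $v_*$ are a standard subsolution and supersolution, respectively.

\begin{theorem}\label{existence}
Let $F$ be admissible and let $A$ be a coupling, satisfying {\rm(C4)} if $\theta>0$. Then (\ref{system}) has a unique $\psi$-bounded solution.
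\end{theorem}

\begin{proof}
The Yosida approximation $H^h(u)=(u-R_hu)/h$ is cooperative, and $H^h(u+ha)=a$ for $(u,a)\in A$. Hence every point of $A$ is a limit, as $h\to0$, of points of the graph of $H^h$.

Fix $(u,a)\in A$ and use the barriers (\ref{barrier}) for $(u+ha,a)$, $h\le1$. Perron's method for $rv+F[v]+H^h(v)=0$ gives functions $v^h$ that are $\psi$-bounded uniformly in $h$. By Lemmas \ref{consistency}(i) and \ref{stability}, their upper and lower limits along $h=1/n$ are a subsolution and a supersolution for $(F,A)$. Theorem \ref{comparison} shows that these coincide. It also gives uniqueness.
\end{proof}

\begin{theorem}\label{averaging}
Let $A^n$ be couplings, satisfying {\rm(C4)} if $\theta>0$. The following are equivalent:

{\rm(i)} $R^n_{1/r}z$ converges for every $z\in\R^N$;

{\rm(ii)} $A^n$ converges to a coupling $A$;

{\rm(iii)} for every $d$ and every admissible $F$, the $\psi$-bounded solutions $v^n$ for $(F,A^n)$ converge locally uniformly.

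In this case, the limit of $v^n$ is the $\psi$-bounded solution for $(F,A)$.
\end{theorem}

\begin{proof}
Lemma \ref{compact} shows that (i) implies (ii). Assume (ii) and choose a convergent sequence $(u^n,a^n)\in A^n$. By (C1) and Lemma \ref{consistency}(ii), the corresponding barriers are sub- and supersolutions. Theorem \ref{comparison} then gives $|v^n|\le C\psi$ uniformly in $n$. Let $v$ be the solution for $(F,A)$. Lemma \ref{stability} and Theorem \ref{comparison} yield $\overline v\le v\le\underline v$, which is locally uniform convergence to $v$.

If $F_i\equiv-rz_i$, the solution is the constant $R^n_{1/r}z$. So (iii) implies (i).
\end{proof}

\section{Verification theorem}\label{VT}

The obstacle in (\ref{HJB}) depends on $x$, whereas a coupling does not. We therefore treat the payoffs as $m$ additional components. Take $N=2m$, write the points of $\R^{2m}$ as $(u,y)$, and call $m+1,\ldots,2m$ the \emph{payoff indices}. From now on, $F$ is the admissible operator
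\begin{equation}\label{F}
F_i=-\frac12\tr(\sigma_i\sigma_i^\top\Gamma)-b_i\cdot p+\frac\theta2|\sigma_i^\top p|^2-f_i,\qquad F_{m+i}=-rg_i,\qquad i\in\M.
\end{equation}
Define
\[
A_H=\big\{((u,y),(a,0)):\ \min\{H_i(u)-a_i,\ u_i-y_i\}=0\text{ for all }i\in\M\big\}.
\]
Its resolvent equation is the finite system
\begin{equation}\label{bare}
\min\{u_i+hH_i(u)-z_i,\ u_i-y_i\}=0,\qquad i\in\M.
\end{equation}
For a function of the form $(v,g)$, the inequalities in Definition \ref{solution} hold with equality at every payoff index. So does the inequality in (C2). In checking either, we may thus assume that \emph{no payoff index attains the extremum}.

\begin{lemma}\label{embedding}
The set $A_H$ is a coupling that contains the origin and satisfies {\rm(C4)}. Equation (\ref{HJB}) has a unique $\psi$-bounded standard solution $v$, and $(v,g)$ is the solution for $(F,A_H)$. Moreover, $|v|\le C\psi$ with $C$ independent of $Q$ and $(\vartheta_{ij})$.
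\end{lemma}

\begin{proof}
Property (C1) is clear, and $H(0)=0$. For (C2), a maximizing index $i$ satisfies $u_i-y_i>u'_i-y'_i\ge0$. Hence $a_i=H_i(u)\ge H_i(u')\ge a'_i$.

By (\ref{coop}), every subsolution of (\ref{bare}) lies below every supersolution. Large negative and positive constant vectors are a subsolution and a supersolution. Since $H$ is cooperative, the supremum of all subsolutions solves (\ref{bare}), which gives (C3). Each $H_i$ is convex, so $H(\mu u)\le\mu H(u)$ for $0<\mu<1$. If $u$ solves (\ref{bare}), then $\mu u$ is therefore a subsolution for the data $(\mu z,\mu y)$. This gives (C4).

Let $v$ be a standard subsolution of (\ref{HJB}), and test $(v,g)$ at $x$ as in Definition \ref{solution}. For a maximizing index $i$, the function $v_i-\varphi$ has a local maximum at $x$, and $v_i(x)-g_i(x)>u_i-y_i\ge0$. Thus $rv_i+F_i+H_i(v)\le0$ at $x$, while $H_i(v(x))\ge H_i(u)\ge a_i$. Hence $(v,g)$ is a subsolution for $(F,A_H)$. For a standard supersolution and a minimizing index, $u_i-y_i>v_i(x)-g_i(x)\ge0$. Then $a_i=H_i(u)\ge H_i(v(x))$, so $(v,g)$ is a supersolution.

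Apply Perron's method to (\ref{HJB}) with the barriers (\ref{barrier}) for $u=a=0$, chosen so that $C_1\psi\ge|g_i|$. Theorem \ref{comparison} shows that the resulting function is continuous, and gives uniqueness.
\end{proof}

\begin{theorem}\label{verification}
The value function $V$ is the solution $v$ of Lemma \ref{embedding}. Let $\tau^*=\inf\{t:v(X_t,\alpha_t)=g(X_t,\alpha_t)\}$. If $\tau\in\mathcal T$, $\tau\le\tau^*$, and $\Pi(\tau,\Q)<\infty$, then
\begin{equation}\label{lower}
v(x,i)\le J(x,i;\tau,\Q)+\E^\Q\big[e^{-r\tau}(v-g)(X_\tau,\alpha_\tau)\big].
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We use a classical fact about a diffusion $\xi$ with generator $\mathcal L_i$; see Lions \cite{Li}. Let $k$ be continuous, and let $U$ be a continuous viscosity supersolution of $-\mathcal L_iU=k$ in an open set. Then $U(\xi_t)+\int_0^tk(\xi_s)ds$, stopped on leaving a compact subset, is a supermartingale. (After multiplying the equation by the square of a cutoff function, this follows from comparison and the Feynman-Kac formula for the linear Cauchy problem in $\R^d$.)

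Put $c_i=rv_i+H_i(v)-f_i$ and $Y_t=v(X_t,\alpha_t)$, and define the continuous process
\[
\widehat Y_t=Y_t-Y_0-\sum_{s\le t}(Y_s-Y_{s-})-\int_0^tc(X_s,\alpha_s)ds.
\]
Let $\theta>0$. By (\ref{HJB}), $U_i=-e^{-\theta v_i}$ is a viscosity supersolution of $-\mathcal L_iU_i=\theta c_iU_i$ in $\R^d$, and a solution in $\{v_i>g_i\}$. Apply the above fact between consecutive jumps of $\alpha$ and integrate by parts. It follows that $\Xi_t=\exp(-\theta\widehat Y_t)$ is a continuous local submartingale, and a local martingale up to $\tau^*$.

By the Doob-Meyer decomposition and martingale representation, $d\Xi=\theta\Xi(-Z\cdot dB+dK)$. Here $Z$ is predictable, and $K$ is continuous, nondecreasing, and zero on $[0,\tau^*]$. Taking logarithms gives
\begin{equation}\label{decomposition}
d\widehat Y_t=Z_t\cdot dB_t+\frac\theta2|Z_t|^2dt-dK_t.
\end{equation}
If $\theta=0$, we obtain (\ref{decomposition}) by applying the same fact to $v_i$ itself.

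\textbf{Step 2.} By (\ref{decomposition}), under any alternative model $\Q$,
\begin{equation}\label{ito}
e^{-rt}Y_t+\int_0^te^{-rs}\big(f(X_s,\alpha_s)+\Theta_s\big)ds=v(x,i)+\int_0^te^{-rs}(\Delta_sds-dK_s)+M_t,
\end{equation}
where $M$ is a $\Q$-local martingale and, on $\{\alpha_s=l\}$,
\[
\Delta_s=\frac{|q_s+\theta Z_s|^2}{2\theta}+\sum_{j\ne l}\lambda_{lj}\Big[\rho^{lj}_s(v_j-v_l)+\frac{\ell(\rho^{lj}_s)}{\vartheta_{lj}}+E_{\vartheta_{lj}}(v_l-v_j)\Big].
\]
Here $v$ is evaluated at $X_s$. Minimizing each term shows that $\Delta\ge0$, with equality for
\[
q^*=-\theta Z,\qquad\rho^{*lj}=\exp\big(\vartheta_{lj}(v_l-v_j)(X)\big).
\]
If $\Pi(\tau,\Q)<\infty$, Lemma \ref{moment} shows that the left side of (\ref{ito}) is dominated on $[0,\tau]$ by an integrable variable. Localizing $M$ then proves (\ref{lower}).

Take $\tau=\tau^*\wedge T$. The last term of (\ref{lower}) is at most $Ce^{-rT/2}\E^\Q\Psi_\tau$. For models with $J\le v(x,i)$, Lemma \ref{moment} bounds $\E^\Q\Psi_\tau$ independently of $T$ and $\Q$. Hence $\inf_\Q J\ge v(x,i)-Ce^{-rT/2}$, and $V\ge v$.

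\textbf{Step 3.} Fix $\tau\in\mathcal T$. Let $\tau_n$ be the first time at which $|X_t|\ge n$ or $\int_0^t|q^*_s|^2ds\ge n$. Let $\Q_n$ use $(q^*,\rho^*)$ up to $\tau_n$ and $(0,1)$ afterwards. This is an alternative model with finite penalty, since $\int|q|^2ds\le n$ and $\rho$ is bounded. Applying (\ref{ito}) at $\tau\wedge\tau_n$ gives
\[
J(x,i;\tau,\Q_n)\le v(x,i)+C\,\E^{\Q_n}[\Psi_\tau1_{\{\tau_n<\tau\}}].
\]
Together with Lemma \ref{moment}, this shows that $\Pi(\tau,\Q_n)$ and $\E^{\Q_n}[\Psi_\tau^2]$ are bounded in $n$. As $\tau$ is bounded, Markov's inequality gives $\Q_n(\tau_n<\tau)\to0$. The last term above therefore tends to zero by the Cauchy-Schwarz inequality. Thus $V\le v$.
\end{proof}

\section{Multi-time-scale case}\label{MTS}

Let $Q^n$ be \emph{any} sequence of generators on $\M$, and let $\vartheta^n=(\vartheta^n_{ij})$ be any sequence of ambiguity factors. Denote the corresponding objects by $H^n$, $J^n$, and $V^n$. Let $U^n(z,y)\in\R^m$ solve (\ref{bare}) with $H=H^n$ and $h=1$. By Theorem \ref{verification}, it is the value of robust stopping of the chain alone, with running reward $z$, payoff $y$, and discount rate one. By \emph{data} we mean $(d,b,\sigma,f,g,r,\theta)$ satisfying (A1) and (A2) and not depending on $n$.

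\begin{theorem}\label{main}
{\rm(i)} The functions $V^n$ converge locally uniformly for all data if and only if $U^n(z,y)$ converges for all $z,y\in\R^m$. In that case $A_{H^n}$ converges to a coupling $A$. If $V^0=\lim V^n$, then $(V^0,g)$ is the unique $\psi$-bounded solution for $(F,A)$.

{\rm(ii)} There is always a subsequence, depending only on $(Q^n,\vartheta^n)$, along which this convergence holds for all data.

{\rm(iii)} Let $\lambda_{ij}^\varepsilon$ and $\vartheta_{ij}^\varepsilon$ be functions of $\varepsilon\in(0,1)$ that are definable in the real field with exponentiation. This includes all finite sums of terms $c_1\varepsilon^{c_2}|\log\varepsilon|^{c_3}e^{c_4/\varepsilon}$. Then, for all data, $V^\varepsilon$ converges locally uniformly as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
By Lemma \ref{embedding} and Theorem \ref{verification}, $(V^n,g)$ is the solution for $(F,A_{H^n})$, and $R_1^n(z,y)=(U^n(z,y),y)$. Sufficiency in (i) follows from Lemma \ref{compact} and Theorem \ref{averaging}. Necessity holds because $U^n(z,y)$ is a special case of $V^n$. Since $R_1^n0=0$, Lemma \ref{compact} also gives (ii).

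In (iii), fix $(z,y)$. The graph of $\varepsilon\mapsto U^\varepsilon(z,y)$ is described by (\ref{bare}), so it is definable. The real field with exponentiation is o-minimal by Wilkie's theorem \cite{Wi}. Hence every definable real function is monotone on some interval $(0,\varepsilon_0)$; see \cite[Chapter 3]{vdD}. As $|U^\varepsilon(z,y)|_\infty\le|(z,y)|_\infty$, each component has a limit, and (i) applies.
\end{proof}

The limit value provides one family of stopping rules that serves for all large $n$.

\begin{theorem}\label{rule}
Suppose that $V^n\to V^0$ locally uniformly. For $\eta>0$, let
\[
\tau_\eta=\inf\big\{t:\ V^0(X_t,\alpha_t)\le g(X_t,\alpha_t)+\eta\ \text{ or }\ |X_t|\ge1/\eta\big\}\wedge(1/\eta),
\]
evaluated along the $n$-th model. Then, for every $(x,i)$,
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\Big[V^n(x,i)-\inf_\Q J^n(x,i;\tau_\eta,\Q)\Big]=0.
\]
\end{theorem}

\begin{proof}
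The bracket is nonnegative. For large $n$, we have $|V^n-V^0|_\infty\le\eta$ on the ball of radius $1/\eta$. Then $\tau_\eta\le\tau^*$ in the $n$-th model. Distinguishing the three ways of stopping, we obtain from (\ref{lower}) and $|V^n|\le C\psi$ that
\[
V^n(x,i)-J^n(x,i;\tau_\eta,\Q)\le2\eta+Ce^{-r/(2\eta)}\E^\Q[\Psi_{\tau_\eta}]+\frac{C\,\E^\Q[\Psi_{\tau_\eta}^2]}{\min_{|\xi|\ge1/\eta}\psi(\xi)}.
\]
Only models with $J^n\le V^n(x,i)$ matter. For these, Lemma \ref{moment} bounds both expectations uniformly in $n$ and $\eta$.
\end{proof}

\section{Two-time-scale case}\label{TTS}

We now compute the limit coupling for the generators considered in \cite{LWXZ}. Let
\[
Q^\varepsilon=\frac1\varepsilon\widetilde Q+\widehat Q,
\]
where $\widetilde Q=(\widetilde\lambda_{ij})$ is block diagonal, with irreducible blocks on $\M_1,\ldots,\M_L$ and stationary distributions $\nu^1,\ldots,\nu^L$. Write $i\to j$ if $i\ne j$ and $\widetilde\lambda_{ij}>0$. These \emph{fast} transitions have a common ambiguity factor $\vartheta^\varepsilon$, and we assume
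\[
\kappa^\varepsilon\doteq\varepsilon\vartheta^\varepsilon\to\kappa\in[0,\infty].
\]
The other transitions have fixed ambiguity factors. Accordingly, $H^\varepsilon=\widetilde H^\varepsilon+\widehat H$, where $\widetilde H^\varepsilon$ is the sum over fast transitions and $\widehat H$ is cooperative and independent of $\varepsilon$.

For a nonempty $S\subset\M$, let $\widetilde Q_S$ be the principal submatrix on $S$. If $\kappa>0$, define
\[
\Lambda_S(s)=\text{the largest real eigenvalue of }\ \kappa^{-1}\widetilde Q_S+\diag(s_i)_{i\in S},
\]
with $\infty^{-1}=0$. If $\kappa=0$, define $\Lambda_S(s)=\max\{\sum_{i\in\M_k}\nu_i^ks_i:\M_k\subset S\}$, with $\max\emptyset=-\infty$. In all cases $\Lambda_S(s)$ is nondecreasing in $S$ and in $s$, and $\Lambda_S(s+c\one)=\Lambda_S(s)+c$. Hence
\begin{equation}\label{pick}
\Lambda_S(s)\le0\le\Lambda_S(s')\quad\Longrightarrow\quad s_i\le s'_i\ \text{ for some }i\in S.
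\end{equation}

Call $S$ a \emph{trap} for $u\in\R^m$ if $u$ is constant on $S$ and $u_j>u_i$ whenever $i\in S$, $j\notin S$, and $i\to j$. Let $A^\kappa$ consist of all $((u,y),(a,0))$ with $u\ge y$ such that, with $s=\widehat H(u)-a$ and $\mathcal C=\{i:u_i>y_i\}$:

\medskip
(P1) $u_i\le u_j$ whenever $i\in\mathcal C$ and $i\to j$;

(P2) $\Lambda_S(s)\le0$ for every nonempty $S\subset\mathcal C$;

(P3) $\Lambda_S(s)\ge0$ for every trap $S$ for $u$.

\begin{theorem}\label{twoscale}
The set $A^\kappa$ is a coupling, and $A_{H^\varepsilon}\to A^\kappa$. Consequently, $V^\varepsilon\to V^0$ locally uniformly, where $(V^0,g)$ is the unique $\psi$-bounded solution for $(F,A^\kappa)$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We check (C2) for $A^\kappa$. Take two of its points, the second marked by primes, and assume that no payoff index is maximizing. Then $I=\argmax(u-u')$ is contained in $\mathcal C$. Let $S$ be the set of minimizers of $u'$ on $I$. For $i\in S$ and $i\to j$, (P1) gives
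\[
u'_j-u'_i\ge u_j-u_i\ge0.
\]
If $u'_j=u'_i$, both inequalities are equalities, so $j\in I$ and then $j\in S$. Thus $S$ is a trap for $u'$. By (P2), (P3), and (\ref{pick}), $s_i\le s'_i$ for some $i\in S$. Therefore $a_i-a'_i\ge\widehat H_i(u)-\widehat H_i(u')\ge0$.

\textbf{Step 2.} Let $((u^\varepsilon,y^\varepsilon),(a^\varepsilon,0))\in A_{H^\varepsilon}$ converge to $((u,y),(a,0))$ along a sequence $\varepsilon\to0$. We show that the limit lies in $A^\kappa$. Clearly $u\ge y$. With $s^\varepsilon=\widehat H(u^\varepsilon)-a^\varepsilon\to s$, we have for small $\varepsilon$
\begin{equation}\label{prelimit}
\widetilde H^\varepsilon_i(u^\varepsilon)+s_i^\varepsilon\ge0\quad\text{for all }i,\quad\text{with equality for }i\in\mathcal C.
\end{equation}
Let $\widetilde Q^\varepsilon$ be the generator with rates $\varepsilon\lambda^\varepsilon_{ij}$ on the fast transitions and no others. Then $\widetilde Q^\varepsilon\to\widetilde Q$.

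\emph{Case 1: $\kappa>0$.} Here $\vartheta^\varepsilon\to\infty$. With $\phi_i=\exp(-\vartheta^\varepsilon u_i^\varepsilon)$,
\[
\widetilde H_i^\varepsilon(u^\varepsilon)=\frac{(\widetilde Q^\varepsilon\phi)_i}{\kappa^\varepsilon\phi_i}.
\]
If $i\in\mathcal C$ and $i\to j$, then (\ref{prelimit}) gives $\phi_j/\phi_i\le C(1+\kappa^\varepsilon)$. Hence $u_i^\varepsilon-u_j^\varepsilon\le\log(C(1+\vartheta^\varepsilon))/\vartheta^\varepsilon\to0$, which proves (P1).

The matrix $T=\widetilde Q^\varepsilon_S/\kappa^\varepsilon+\diag(s_i^\varepsilon)_{i\in S}$ has nonnegative off-diagonal entries. By the Collatz-Wielandt bounds, its largest real eigenvalue lies between the minimum and the maximum of the ratios $(T\phi|_S)_i/\phi_i$. This eigenvalue is the spectral abscissa of $T$, so it tends to $\Lambda_S(s)$. Each ratio is the left side of (\ref{prelimit}) with the nonnegative terms $j\notin S$ removed. If $S\subset\mathcal C$, all ratios are at most zero, which gives (P2). If $S$ is a trap, the removed terms tend to zero, since $\phi_j/\phi_i\to0$ and $1/\kappa^\varepsilon$ is bounded. This gives (P3).

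\emph{Case 2: $\kappa=0$.} Work on one block $\M_k$, and let $\nu^{k,\varepsilon}\to\nu^k$ be the stationary distribution of $\widetilde Q^\varepsilon$ there. Put
\[
c=\min_{i\in\M_k}u_i^\varepsilon,\qquad t_i=-E_{\vartheta^\varepsilon}(c-u_i^\varepsilon),\qquad\phi_i=1-\vartheta^\varepsilon t_i\in(0,1].
\]
Then (\ref{prelimit}) reads $(\widetilde Q^\varepsilon t)_i\le\varepsilon\phi_is_i^\varepsilon$, with equality on $\mathcal C$. Since $\nu^{k,\varepsilon}\cdot\widetilde Q^\varepsilon t=0$, it follows that $\widetilde Q^\varepsilon t=O(\varepsilon)$. Irreducibility and $\min t=0$ give $t=O(\varepsilon)$. Hence $\phi_i\to1$ and $0\le u_i^\varepsilon-c\le t_i/\phi_i\to0$.

So $u$ is constant on each block, and every trap is a union of blocks. Averaging the inequality against $\nu^{k,\varepsilon}$ yields $\sum_{i\in\M_k}\nu^k_is_i\ge0$, with equality if $\M_k\subset\mathcal C$. This proves (P1)-(P3).

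\textbf{Step 3.} By Lemma \ref{compact}, every sequence $\varepsilon\to0$ has a subsequence along which $A_{H^\varepsilon}$ converges to a coupling. By Step 2, this coupling is contained in $A^\kappa$. By Step 1 and maximality, it equals $A^\kappa$. Theorem \ref{main} completes the proof.
\end{proof}

The next theorem gives two situations in which the blocks can be merged. We identify $\bar v\in\R^L$ with the vector of $\R^m$ that equals $\bar v_k$ on $\M_k$.

\begin{theorem}\label{aggregation}
Suppose that $\kappa=0$, or that $g_i$ depends only on the block of $i$. Then $V^0(x,i)=\bar v_k(x)$ for $i\in\M_k$, where $\bar v$ is the unique $\psi$-bounded standard solution of
\begin{equation}\label{aggregated}
\min\Big\{\Lambda_{\M_k}\Big(\big(r\bar v_k+F_i(x,D\bar v_k,D^2\bar v_k)+\widehat H_i(\bar v)\big)_{i\in\M_k}\Big),\ \bar v_k-\max_{i\in\M_k}g_i\Big\}=0.
\end{equation}
\end{theorem}

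\begin{proof}
Perron's method applies to (\ref{aggregated}) with the barriers used in Lemma \ref{embedding}. By Theorems \ref{comparison} and \ref{twoscale}, it suffices to show that a standard subsolution (supersolution) $\bar v$ gives a subsolution (supersolution) $(\bar v,g)$ for $(F,A^\kappa)$.

Test at $x$ with $\varphi$ and a point of $A^\kappa$, and assume that no payoff index attains the extremum. Choose a block $\M_k$ containing an extremal index, and let $S$ be the set of extremal indices in $\M_k$. Then $\varphi$ is a test function for $\bar v_k$ at $x$. Put $s'_i=r\bar v_k(x)+F_i(x,D\varphi,D^2\varphi)+\widehat H_i(\bar v(x))$.

\emph{Subsolution property.} Here $S$ is the set of minimizers of $u$ on $\M_k$, so it is a trap. For $i\in S$, we have $\bar v_k-g_i>u_i-y_i\ge0$. If $\kappa=0$, (P3) forces $S=\M_k$. Under either hypothesis, therefore, $\bar v_k>\max_{\M_k}g_i$ at $x$. Hence
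\[
\Lambda_S(s')\le\Lambda_{\M_k}(s')\le0\le\Lambda_S(s).
\]
By (\ref{pick}) and (\ref{coop}), some $i\in S$ satisfies $r\bar v_k+F_i+a_i\le\widehat H_i(u)-\widehat H_i(\bar v)\le0$.

\emph{Supersolution property.} Now $S$ is the set of maximizers of $u$ on $\M_k$. For $i\in S$, we have $u_i-y_i>\bar v_k-g_i\ge0$, so $S\subset\mathcal C$. By (P1) and irreducibility, $S=\M_k$. Thus $\Lambda_S(s)\le0\le\Lambda_S(s')$, and (\ref{pick}) and (\ref{coop}) give the required inequality.
\end{proof}

\begin{remark}
For $\kappa=0$, (\ref{aggregated}) is the averaged HJB equation, with the best payoff of each block as obstacle. For $d=1$, $\vartheta_{ij}=0$, and $g_i\equiv g$, it is the limit equation of \cite{LWXZ}. For $0<\kappa<\infty$, the formula of Donsker and Varadhan \cite{DV} gives $\Lambda_{\M_k}(s)=\max_\nu\{\nu\cdot s-\mathcal I_k(\nu)/\kappa\}$, where $\nu$ runs over the distributions on $\M_k$ and $\mathcal I_k$ is the occupation rate function of the block. The worst-case model then chooses the regime frequencies, and with them the volatility. For $\kappa=\infty$, it chooses the worst regime at no cost.
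\end{remark}

\section{Stock selling}\label{SS}

We close with an example in which neither hypothesis of Theorem \ref{aggregation} holds and its conclusion fails. An investor with logarithmic utility holds a stock with log-price $X_t=x+\sigma B_t$, where $\sigma>0$. The market alternates between a liquid regime 1 and an illiquid regime 2, with rates $\lambda_{12}=\lambda_{21}=1/\varepsilon$. A proportional fee is charged on selling, so that
\[
f=0,\qquad g_i(x)=x-K_i,\qquad K_1<K_2.
\]
Only the rates are ambiguous: $\theta=0$ and $\vartheta^\varepsilon=\kappa/\varepsilon$. The second alternative of (A2) holds.

Let $\beta=\sqrt{2r}/\sigma$ and $x_1=K_1+1/\beta$. The value of selling with the constant fee $K_1$ is
\[
w_1(x)=\beta^{-1}e^{\beta(x-x_1)}\ \text{ for }x\le x_1,\qquad w_1(x)=x-K_1\ \text{ for }x\ge x_1.
\]
If $\kappa=0$, Theorem \ref{aggregation} shows that $w_1$ is the limit value in both regimes, so the higher fee is irrelevant. For $\kappa>0$, let $l>0$ be the unique root of $l-\beta^{-1}\tanh(\beta l)=(K_2-K_1)/2$, and put
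\[
x_2=K_1+\frac1{r\kappa}-\frac{\tanh(\beta l)}\beta,\qquad x_3=x_2+2l=K_2+\frac1{r\kappa}+\frac{\tanh(\beta l)}\beta.
\]

\begin{theorem}\label{stock}
Let $0<\kappa\le\beta/(2r)$. Then $x_1<x_2<x_3$, and $V^\varepsilon(\cdot,i)\to w_i$ locally uniformly, where
\[
w_2(x)=\begin{cases}
w_1(x),&x\le x_2,\\[2pt]
\dfrac1{r\kappa}+\dfrac{\sinh(\beta(x-x_2-l))}{\beta\cosh(\beta l)},&x_2\le x\le x_3,\\[8pt]
x-K_2,&x\ge x_3.
\end{cases}
\]
In particular, $w_2<w_1$ on $(x_2,\infty)$.
\end{theorem}

\begin{proof}
The inequality $x_1<x_2$ follows from $\tanh<1$ and $1/(r\kappa)\ge2/\beta$. Values and first derivatives match at $x_1,x_2,x_3$, so $w_1,w_2\in C^{1,1}_{\rm loc}$. On $(x_2,x_3)$ we have $w_2'<1$, and hence $g_2<w_2<g_1$ there.

Put $s_i=rw_i-\frac12\sigma^2w_i''$. By Theorem \ref{twoscale} and Lemma \ref{consistency}(ii), it suffices to check (P1)-(P3) almost everywhere for $u=w(x)$, $y=g(x)$, and $a=-s(x)$. Note that $\Lambda_{\{i\}}(s)=s_i-1/\kappa$ and $\Lambda_\M(c\one)=c$.

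For $x<x_2$, we have $w_1=w_2$, so (P1) holds and the only trap is $\M$. If $x<x_1$, then $\mathcal C=\M$ and $s=0$. If $x_1<x<x_2$, then $\mathcal C=\{2\}$ and $s_1=s_2=r(x-K_1)\in(0,1/\kappa)$. In both cases (P2) and (P3) hold.

For $x>x_2$, we have $w_2<w_1=g_1$, so (P1) holds and the only trap is $\{2\}$. If $x<x_3$, then $\mathcal C=\{2\}$ and $s_2=1/\kappa$. If $x>x_3$, then $\mathcal C=\emptyset$ and $s_2=r(x-K_2)>1/\kappa$. Again (P2) and (P3) hold.
\end{proof}

The three thresholds have a simple interpretation. In the liquid regime, the investor sells above $x_1$. In the illiquid regime and between $x_1$ and $x_2$, the investor waits for liquidity, which returns at once. Above $x_2$, it pays the worst-case model to freeze the chain in the illiquid regime, at a penalty of $1/\kappa$ per unit time. Above $x_3$, the investor accepts the higher fee, although under the reference model liquidity would return in a time of order $\varepsilon$.

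\begin{thebibliography}{99}

\bibitem{AB} O. Alvarez and M. Bardi, Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result, \emph{Arch. Ration. Mech. Anal.} 170 (2003), 17--61.

\bibitem{AHS} E. W. Anderson, L. P. Hansen, and T. J. Sargent, A quartet of semigroups for model specification, robustness, prices of risk, and model detection, \emph{J. Eur. Econ. Assoc.} 1 (2003), 68--123.

\bibitem{BJ} G. Barles and E. R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations, \emph{Math. Comp.} 76 (2007), 1861--1893.

\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, \emph{Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{BGV} J. Bolte, S. Gaubert, and G. Vigeral, Definable zero-sum stochastic games, \emph{Math. Oper. Res.} 40 (2015), 171--191.

\bibitem{BP} H. Brezis and A. Pazy, Convergence and approximation of semigroups of nonlinear operators in Banach spaces, \emph{J. Funct. Anal.} 9 (1972), 63--74.

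\bibitem{CLW} T. Chen, G. Li, and Z. Wu, Viscosity solutions for mean field optimal switching with a two-time-scale Markov chain, arXiv:2404.07998.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DL} F. Da Lio and O. Ley, Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications, \emph{SIAM J. Control Optim.} 45 (2006), 74--106.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, \emph{Proc. Natl. Acad. Sci. USA} 72 (1975), 780--783.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DGT} R. Dumitrescu, J. Gutierrez Pineda, and P. Tankov, Fast and slow mean-field games, arXiv:2608.03376.

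\bibitem{Ev} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.

\bibitem{EF} L. C. Evans and A. Friedman, Optimal stochastic switching and the Dirichlet problem for the Bellman equation, \emph{Trans. Amer. Math. Soc.} 253 (1979), 365--389.

\bibitem{FK} J. Feng and T. G. Kurtz, \emph{Large Deviations for Stochastic Processes}, American Mathematical Society, 2006.

\bibitem{Is} H. Ishii, Perron's method for monotone systems of second-order elliptic partial differential equations, \emph{Differential Integral Equations} 5 (1992), 1--24.

\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions for monotone systems of second-order elliptic PDEs, \emph{Comm. Partial Differential Equations} 16 (1991), 1095--1128.

\bibitem{Kr} S. N. Kruzhkov, First order quasilinear equations in several independent variables, \emph{Math. USSR-Sb.} 10 (1970), 217--243.

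\bibitem{Li} P.-L. Lions, Optimal control of diffusion processes and Hamilton-Jacobi-Bellman equations, Part 2: viscosity solutions and uniqueness, \emph{Comm. Partial Differential Equations} 8 (1983), 1229--1276.

\bibitem{LWXZ} S. Lv, Z. Wu, J. Xiong, and X. Zhang, Robust optimal stopping with regime switching, arXiv:2411.06522.

\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{MT} H. Mitake and H. V. Tran, Homogenization of weakly coupled systems of Hamilton-Jacobi equations with fast switching rates, \emph{Arch. Ration. Mech. Anal.} 211 (2014), 733--769.

\bibitem{QS} M.-C. Quenez and A. Sulem, Reflected BSDEs and robust optimal stopping for dynamic risk measures with jumps, \emph{Stochastic Process. Appl.} 124 (2014), 3031--3054.

\bibitem{RZ} C. Reisinger and Y. Zhang, A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates, \emph{SIAM J. Numer. Anal.} 57 (2019), 1625--1648.

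\bibitem{Wi} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\bibitem{YZ} G. Yin and Q. Zhang, \emph{Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach}, 2nd ed., Springer, 2013.

\end{thebibliography}

\end{document}
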